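# The Cost of Draining in Nonpreemptive Multiserver Job Scheduling

Claude

*Autonomous unpublished manuscript*

## Abstract

A job that needs all $k$ servers of a cluster cannot start until every running job has finished. Nonpreemptive policies such as Quickswap make room for it by halting admissions, which idles most of the cluster for about $\ln k$ mean job durations. We ask how much of this waste is necessary, and find that the answer depends on the arithmetic of the other jobs' server needs.

We assume Poisson arrivals, unknown exponential durations with comparable means, and a load $\rho$ bounded away from zero. One-server jobs and $k$-server jobs each carry a constant share of the load. We define an explicit function $D$ of the server needs and prove that every nonpreemptive policy has mean response time $\Omega(\ln k+D/(1-\rho))$. A new policy, Relay, matches this bound for any fixed number $m$ of classes with constant shares, provided there is enough one-server load to fill the servers that other classes leave over. Quickswap, Most Servers First and First-Fit have mean response time $\Omega(\ln k/(1-\rho))$ whatever the other needs are.

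For fixed $m$, the least possible order of $D$ is the $\binom m2$-fold iterated logarithm of $k$. If $k$ is a power of two and every need must divide it, the logarithm is iterated only $m-1$ times.

## 1. Introduction

Computing clusters run *multiserver jobs*, which hold a fixed number of servers, their *server need*, from start to finish. Interrupting such jobs is expensive, so schedulers usually let them run to completion. We study how small the *mean response time*, the average time from arrival to completion, can be under this restriction.

The difficulty is greatest when *light* jobs, which need one server, share the system with *heavy* jobs, which need all $k$. To pass from light jobs to heavy jobs, the system must be drained. The last of $k$ light jobs takes about $\ln k$ mean durations to finish, and no policy can shorten this wait. A policy can, however, run other jobs in the meantime, although these must then be drained too. *This paper asks how much capacity a drain must waste, and how that waste limits mean response time.*

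### 1.1 Prior Approaches

**Most Servers First (MSF) and First-Fit** never leave a server idle while a light job waits. Once light jobs hold the system, a heavy job must wait until none of them is left.

**Quickswap**, due to Chen et al. [1], forces the switch by halting admissions. They prove that their MSFQ policy is throughput-optimal in the *one-or-all* case, where every job is light or heavy, and approximate its mean response time. For workloads that also contain *medium* jobs, they propose Static and Adaptive Quickswap and evaluate them by simulation.

**Convoy policies** also halt admissions. Wang and Grosof [3] prove that they generate the optimal trade-off between light-job throughput and heavy-job response time in a one-or-all model where light jobs are always available.

These results suggest that halting admissions is the right way to drain. We show that this can fail as soon as there is a third class.

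### 1.2 A New Approach: Draining by Relay

Suppose that durations have mean 1 and that a medium class needs $k/N$ servers. As light jobs finish, we hand their servers to medium jobs. Less than a fraction $1/N$ of the system is idle while the light jobs drain, and afterwards only $N$ jobs remain. The total waste is about $(\ln k)/N+\ln N$, which is of order $\ln\ln k$ when $N=\ln k$.

A need that does not divide $k$ can do better. Suppose that $N$ medium jobs leave $y$ servers over. Once fewer than $y$ light jobs remain, they fit in that remainder, and at most $y$ servers are idle. The waste is now about
$$\ln N+\frac{\ln(k/y)}{N}+\frac yk\ln k .$$
With $y=k/\ln k$ and $N=\ln\ln k$, this is of order $\ln\ln\ln k$.

With more classes, remainders can be divided again. We prove that well-chosen needs yield one logarithm for each *pair* of classes, and that no choice yields more.

### 1.3 Contributions

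Our response time results concern the balanced systems of Section 3.2.

- In Section 5.1, we prove the lower bound $\Omega(\ln k+D/(1-\rho))$ for all nonpreemptive policies. Here $D$, the *drain index*, depends only on the server needs.
- In Appendix A, we show that MSF, First-Fit and all three Quickswap policies have mean response time $\Omega(\ln k/(1-\rho))$.
- In Sections 5.2 and 5.3, we show that Relay matches the lower bound for a fixed number of classes with constant shares and enough light load. When each need divides the next larger one, the heavy-traffic constant does not depend on the number of classes.
- In Section 5.4, we find the least possible order of $D$ for each fixed number of classes.

## 2. Related Work

### 2.1 Draining in Cluster Schedulers

Running other jobs while a large job waits is the idea behind backfilling [10]. Backfilling uses duration estimates to pick jobs that will finish in time. Our scheduler has no estimates for individual jobs, and picks fillers by their server needs.

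### 2.2 Multiserver Job Scheduling in Theory

The closest works are [1] and [3]. We take our model and metrics from [1]. The exact optimality theorem of [3] concerns two classes, so there is nothing to fill a drain with. Grosof and Ayhan [4] study the one-or-all system as $k$ grows, under First-Come First-Served. Hong and Wang [8] prove sharp waiting time bounds in a regime that excludes $k$-server jobs. Heavy-traffic optimal policies are known when preemption is allowed [6, 7], and ServerFilling [5] matches a pooled queue for power-of-two needs.

Randomized Timers [9] and Markovian Service Rate policies [2] achieve throughput-optimality without preemption, and [2] gives additively tight response time bounds for its policies. Relay borrows from [2] the idea of a schedule that ignores queue lengths and simulates the completions of absent jobs. To our knowledge, no earlier work relates the optimal cost of draining to the intermediate server needs.

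### 2.3 Polling Systems

A drain resembles a setup time in a polling system. Our conversion of a limit on switching frequency into a bound on delay follows a familiar pattern from that literature [11, 12]. There the setup time is given. Here its cost is the outcome of a scheduling problem.

## 3. Model

### 3.1 Multiserver Jobs

There are $k\ge2$ servers and $m\ge2$ classes, with integer needs
$$k=s_1>s_2>\dots>s_m=1 .$$
Class 1 is heavy, class $m$ is light, and the rest are medium. The needs are *nested* if each $s_i$ divides $s_{i-1}$. Class-$i$ jobs arrive as a Poisson process of rate $\lambda_i>0$ and have $\mathrm{Exp}(\mu_i)$ durations, all independently. The load and the classes' *shares* are
$$\rho=\sum_i\frac{\lambda_is_i}{k\mu_i},\qquad \alpha_i=\frac{\lambda_is_i}{k\mu_i\rho}.$$
We write $\varepsilon=1-\rho$ and $\lambda=\sum_i\lambda_i$.

A policy decides when to start jobs and never interrupts them. It may use the parameters, the history and randomization, but it learns a duration only when the job ends. The system starts empty. Let $n_i(t)$ and $u_i(t)$ count the class-$i$ jobs present and in service, and let $I=k-\sum_is_iu_i$ count idle servers. The *waste* over a time interval is $\int I/k\,dt$.

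Following Little's law, we define
$$E[T_i]=\limsup_{t\to\infty}\frac1{\lambda_it}\,E\!\int_0^tn_i,\qquad E[T]=\sum_i\frac{\lambda_i}{\lambda}E[T_i],\qquad E[T^w]=\sum_i\alpha_iE[T_i].$$
The last two are the mean response time and the weighted mean response time of [1].

### 3.2 Balanced Systems

Fix $\theta\in(0,1/2]$. A system is *$\theta$-balanced* if
$$\theta\le\rho<1,\qquad \alpha_1,\alpha_m\ge\theta,\qquad 1\le\mu_i\le1/\theta\ \text{ for all } i .$$
In such a system,
$$\lambda_1\ge\theta^2,\qquad \theta^2k\mu_m\le\lambda_m\le\lambda\le k/\theta. \tag{1}$$

Our upper bounds also require enough light jobs to fill remainders. Class $i$ alone can occupy a fraction $b_i=s_i\lfloor k/s_i\rfloor/k>1/2$ of the servers. Put
$$\eta=\alpha_m-\sum_{i<m}\alpha_i\frac{1-b_i}{b_i},\qquad \delta=\min\{\alpha_1,\dots,\alpha_{m-1},\eta\}.$$
We have $\delta>0$ whenever all needs divide $k$, and whenever the light share exceeds the total medium share.

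### 3.3 The Drain Index and General Notation

A *packing* is a collection of jobs, possibly empty, with total need at most $k$. Its *gap* is $k$ minus that total. For an integer $1\le x\le k$, let $g(x)$ be the least gap that is at least $x$, among packings whose jobs each need more than $x$ servers. Set $g(x)=k$ for $x>k$. The *drain index* is
$$D=\frac1k\sum_{x=1}^k\frac{g(x)}x .$$

The function $g$ is nondecreasing. For $x\le k$, we have $x\le g(x)\le k$, and packing with one class gives
$$g(x)<x+s_j\quad\text{whenever } s_j>x. \tag{2}$$
For $i\ge2$, let $G_i$ be the set of gaps of packings from classes $1,\dots,i-1$. If $s_i\le x<s_{i-1}$, then $g(x)$ is the least element of $G_i$ that is at least $x$.

Thus $1\le D\le H_k$, where $H_k$ is the harmonic number, and $D=H_k$ in the one-or-all case. If $k$ is a power of two and the needs are all powers of two up to $k$, then $g(x)\le2x$ and $D\le2$. For $k=2048$, the one-or-all index is about $8.20$. Adding the need 256 lowers it to $2.85$, and adding the need 640 instead lowers it to $2.11$.

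We write $X_i=\sum_{j\ge i}s_ju_j$, with $X_{m+1}=0$, and $\ln^{(j)}$ for the $j$-fold iterated logarithm. The letter $c$ denotes positive constants that depend only on $\theta$.

## 4. Policies

### 4.1 Fill-or-Freeze Policies

Suppose that a heavy job is waiting while a light job is in service. A policy is *fill-or-freeze* if, from any such time until no light job is in service, it goes through two stages.

- **Filling:** no server is idle while a light job waits.
- **Freezing:** from some stopping time on, no job starts.

Either stage may be absent.

MSF and First-Fit always fill. MSFQ and Static Quickswap fill while they admit light jobs, and then freeze. Adaptive Quickswap fills in its working phase, which we take to admit jobs at both arrivals and completions, as MSF does. Its draining phase is a freeze when a heavy job is waiting.

### 4.2 Relay

Relay schedules *slots*. An open class-$i$ slot reserves $s_i$ servers and has a clock that rings at Poisson rate $\mu_i$. A waiting class-$i$ job enters any empty open class-$i$ slot at once, and completes at the next ring. The scheduler simulates the clocks of empty slots. Slots close only at rings, so no job is preempted.

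Let $v_i$ count the open class-$i$ slots. When we discuss Relay, $X_i$, $I$ and waste are computed from the $v_i$.

Let $P_i$ consist of $\lfloor k/s_i\rfloor$ class-$i$ slots and $k\bmod s_i$ light slots. It reserves every server. A *tour* is a procedure that depends only on slot clocks and has three properties.

- It starts and ends with no slot open.
- It consists of at most $K$ *waits*, where $K\ge2$. Each wait is over by the time every slot open at its beginning has rung.
- Each of $P_1,\dots,P_m$ occurs at a designated point outside the waits.

Let $w$ be the tour's expected waste, and set
$$F=K\ln(Kk),\qquad B=\frac F\delta+\frac{4(w+1)}{\varepsilon}.$$

Relay runs in rounds. In each round it performs the tour, but pauses at $P_i$ for a time $h_i$, keeping all slots open. Let $f_{i,n}$ be the integral of $s_iv_i/k$ over the first $F$ time units of the $n$th tour, pauses excluded. Set $f_{i,0}=0$. The pauses in round $n$ are
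$$h_i=\frac{\alpha_iB-f_{i,n-1}}{b_i}\quad(i<m),\qquad h_m=\alpha_mB-f_{m,n-1}-\sum_{i<m}(1-b_i)h_i .$$
Since $f_{i,n-1}\le F\le\delta B$, we have $h_i\ge0$ for $i<m$ and $h_m\ge\eta B-F\ge0$. The pauses of round $n$ give each class $i$ exactly $\alpha_iB-f_{i,n-1}$ units of capacity.

### 4.3 The Nested Tour

For nested needs, open $P_m$. For $i=m,\dots,2$, close the class-$i$ slots as they ring, and open a class-$(i-1)$ slot whenever one fits. This wait ends in $P_{i-1}$. Finally, close the heavy slot when it rings. Here $K=m$.

### 4.4 The General Tour

For arbitrary needs, we change the filler packing at a few checkpoints. Fix $i\ge2$ and put
$$N=k/s_{i-1},\qquad R=i(2N)^{i-1}.$$
Let $\gamma_1=k$, and let $\gamma_{l+1}$ be the largest element of $G_i$ below $\gamma_l/R$. Since $0\in G_i$, this sequence reaches $\gamma_{r+1}=0$ for some $r$. For $l\le r$, let $d_l$ be the least element of $G_i$ that is at least $\gamma_l/R$. Set $d_{r+1}=0$. Then
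$$G_i\cap(\gamma_{l+1},d_l)=\emptyset,\qquad d_l\le d_1<k/R+s_{i-1}\le2s_{i-1}. \tag{3}$$

The procedure $\mathrm{Flush}(i)$ requires $X_{i+1}<s_i$, and ends with no slot of classes $1,\dots,i$ open. Throughout the call, slots of classes $i,\dots,m$ close at their first ring and none is opened. During the call's own waits, all other slots stay open.

$\mathrm{Flush}(1)$ waits for the heavy slot to close, if there is one. For $i\ge2$, $\mathrm{Flush}(i)$ does the following.

1. Wait until $X_i\le\min\{d_1,s_{i-1}-1\}$ or $v_i=0$. While waiting, open a class-$(i-1)$ slot whenever one fits.
2. For $l=1,\dots,r$, as long as $v_i>0$ at the start of the iteration: call $\mathrm{Flush}(i-1)$, open a packing of classes $1,\dots,i-1$ with gap $d_l$, and wait until $X_i\le d_{l+1}$ or $v_i=0$.
3. Call $\mathrm{Flush}(i-1)$.

Iteration $l$ begins with $X_i\le\min\{d_l,s_{i-1}-1\}$, so its recursive call is legal and its packing fits. Step 3 begins with $v_i=0$ and $X_i=X_{i+1}<s_{i-1}$. So this call is also legal, and it leaves the stated end state.

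The general tour opens $P_i$ and calls $\mathrm{Flush}(m)$, for $i=1,\dots,m$ in turn.

## 5. Analysis

We first state our results. Two lower bounds hold with constants that do not depend on the number of classes.

**Theorem 1 (All policies).** *In a $\theta$-balanced system, every nonpreemptive policy satisfies*
$$\min\{E[T],E[T^w]\}\ \ge\ c\Big(\ln k+\frac D{1-\rho}\Big).$$

**Theorem 2 (Fill-or-freeze policies).** *In a $\theta$-balanced system, every fill-or-freeze policy satisfies*
$$\min\{E[T],E[T^w]\}\ \ge\ c\,\frac{\ln k}{1-\rho}.$$

Relay matches Theorem 1 when $m$ is fixed and $\delta$ is bounded away from zero.

**Theorem 3 (Relay).** *In a $\theta$-balanced system with $\delta>0$, Relay with the general tour satisfies*
$$\max\{E[T],E[T^w]\}\ \le\ C(\theta,m)\Big(\frac{\ln k}\delta+\frac D{1-\rho}\Big).$$
*If the needs are nested, Relay with the nested tour satisfies*
$$\max\{E[T],E[T^w]\}\ \le\ C(\theta)\Big(\frac{m\ln k}\delta+\frac D{1-\rho}\Big).$$

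Finally, we determine how small $D$ can be.

**Theorem 4 (Iterated logarithms).** *Fix $m\ge2$, let $M=\binom m2$, and let $k\to\infty$.*

*(a) The minimum of $D$ over all needs $k=s_1>\dots>s_m=1$ is $\Theta(\ln^{(M)}k)$.*

*(b) If all needs divide $k$, then $D=\Omega(\ln^{(m-1)}k)$. When $k$ is a power of two, nested needs attain this order.*

The needs constructed for (a) have $s_2=o(k)$, so $\eta\to\alpha_m$. Theorems 1, 3 and 4 therefore give the following.

**Corollary.** *Fix $m$, the service rates and positive shares. Uniformly over $\rho\in[1/2,1)$, the best mean response time over all medium needs and all nonpreemptive policies is*
$$\Theta\Big(\ln k+\frac{\ln^{(M)}k}{1-\rho}\Big),\qquad M=\binom m2 .$$

**Remark.** In Theorem 3, the coefficient of $1/(1-\rho)$ does not involve $\delta$. Arbitrarily small positive medium shares thus suffice in heavy traffic.

For example, let $k$ be a power of two and let the needs be all powers of two up to $k$. For fixed $k$ and shares, Relay has $\limsup_{\rho\to1}(1-\rho)E[T^w]\le2C(\theta)$. Even with preemption, $\rho E[T^w]$ is at least the mean work in the pooled M/G/1 queue, which gives $E[T^w]\ge\theta^2/(1-\rho)$. So forbidding preemption costs only a constant factor in this limit, while Quickswap loses a factor of order at least $\ln k$.

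### 5.1 Lower Bounds

Let $\beta=\theta^2/2$. A *descent* begins when $u_m\ge\beta k$ and no descent is in progress. It ends at the next completion that leaves all servers free, before any new job starts. No heavy job is served during a descent.

Given a policy $\pi$, let $\pi_t$ follow $\pi$ up to time $t$ and start no job afterwards. Under $\pi_t$, every descent ends.

**Lemma 1.** *Suppose that under each $\pi_t$, every descent has expected waste at least $w_0>0$, given the history at its beginning. Then $\pi$ satisfies $\min\{E[T],E[T^w]\}\ge c(\ln k+w_0/\varepsilon)$.*

*Proof.* By (1), both metrics give weight at least $\theta^3$ to $E[T_m]$, so it suffices to bound $E[T_m]$. We may assume that every $E[T_i]$ is finite.

The function $En_i(t)=\lambda_it-\mu_iE\int_0^tu_i$ is Lipschitz and has bounded time averages, so it is $O(\sqrt t)$. Hence the expected waste by time $t$ is $\varepsilon t+o(t)$, and the expected time spent serving heavy jobs is $\rho\alpha_1t+o(t)$.

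Let $J(t)$ count the descents begun by time $t$. Under $\pi_t$, all jobs in service at time $t$ finish within expected time $H_k$. Each descent lasts at least $\theta H_{\lceil\beta k\rceil}$ in expectation, because its initial light jobs must finish. Summing over descents gives
$$w_0\,EJ(t)\le\varepsilon t+o(t),\qquad \theta H_{\lceil\beta k\rceil}\,EJ(t)\le t+H_k .$$
Thus $\limsup EJ(t)/t\le\nu$, where
$$1/\nu=\max\{w_0/\varepsilon,\ \theta H_{\lceil\beta k\rceil}\}\ge c(\ln k+w_0/\varepsilon).$$

Let $h=\theta^2/(2\nu)$. Call a time $t'\ge h$ *late* if $[t'-h,t']$ meets no descent. The late times in $[0,t]$ have measure at least the heavy service time minus $h(J(t)+1)$. Their expected long-run fraction is therefore at least $\theta^2-h\nu=\theta^2/2$.

Outside descents, light jobs complete at rate at most $\mu_m\beta k\le\lambda_m/2$. So at a late time, $n_m(t')\ge\lambda_mh/2+\Delta$, where $\Delta$ is the increment of the martingale part of $n_m$ over $[t'-h,t']$. By (1),
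$$E|\Delta|\le\sqrt{(\lambda_m+k\mu_m)h}\le\lambda_m\sqrt h/\theta^2 .$$
Hence $En_m(t')/\lambda_m\ge(h/2)P(t'\text{ is late})-\sqrt h/\theta^2$. Averaging over $t'$ gives
$$E[T_m]\ge\theta^2h/4-\sqrt h/\theta^2 .$$
Also $E[T_m]\ge1/\mu_m\ge\theta$. Together these give $E[T_m]\ge ch$. ∎

**Lemma 2.** *Under any $\pi_t$, every descent has conditional expected waste at least $cD$.*

*Proof.* We use two bounded potential functions of the jobs in service.

*First potential.* Let
$$\Phi=\sum_{i=2}^m\ \sum_{\substack{s_i\le x<s_{i-1}\\ x\le X_i}}\frac{(g(x)-3x)^+}{kx}.$$
At the end of the descent, $\Phi=0$. At its beginning, every $X_i\ge\beta k$, so
$$\Phi\ge\sum_{x\le\beta k}\frac{g(x)-3x}{kx}\ge D-3-\frac1\beta .$$
Starting a job cannot decrease $\Phi$.

A completion of class $j\ge i$ removes at most $s_j$ terms from the $i$th inner sum, and other completions remove none. The removed terms have indices in
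$$\mathcal A_i=\{x:\ s_i\le x<s_{i-1},\ X_i-s_i<x\le X_i\}.$$
Every $x\in\mathcal A_i$ satisfies $X_i<2x$. Let $\kappa_i=\max_{x\in\mathcal A_i}(g(x)-3x)^+$, with $\kappa_i=0$ if $\mathcal A_i$ is empty. Since $\sum_{j\ge i}\mu_ju_js_j\le X_i/\theta$, completions decrease the $i$th sum at mean rate at most $2\kappa_i/(\theta k)$.

We claim that $\sum_i\kappa_i\le I$. Let $i$ be the least index with $\kappa_i>0$, and let $x$ attain $\kappa_i$. The running jobs of classes $1,\dots,i-1$ form a packing with gap $I+X_i\ge x$. Hence
$$I\ge g(x)-X_i>g(x)-2x=\kappa_i+x\ge\kappa_i+s_i .$$
For $j>i$, (2) gives $\kappa_j\le s_{j-1}-s_j$. These bounds sum to less than $s_i$, which proves the claim.

So $\Phi$ decreases at mean rate at most $(2/\theta)I/k$. By Dynkin's formula, the expected waste is at least $(\theta/2)(D-3-1/\beta)$.

*Second potential.* Let $Q=(I^2+\sum_ju_js_j^2)/k^2$. At the end of the descent, $Q=1$. At its beginning,
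$$Q\le\frac{(k-u_m)^2+u_m}{k^2}\le1-\frac{u_m}k\Big(1-\frac1k\Big)\le1-\frac\beta2 .$$
Starting a job cannot increase $Q$. A class-$j$ completion increases it by $2Is_j/k^2$, so $Q$ increases at mean rate at most $(2/\theta)I/k$. The expected waste is therefore at least $\theta\beta/4$.

The larger of the two bounds is at least $cD$. ∎

Theorem 1 follows from Lemmas 1 and 2. Theorem 2 follows from Lemma 1 and a stronger waste bound, proved in Appendix A.

### 5.2 Response Time under Relay

We use two standard facts.

- *Kingman's bound* [13]. A random walk whose i.i.d. steps have mean $-d<0$ and variance $\sigma^2$ has expected supremum at most $\sigma^2/(2d)$.
- *Random time change* [14, Section 7.4]. A simple counting process whose compensator is continuous and tends to infinity becomes a unit-rate Poisson process when time is measured by that compensator.

**Lemma 3.** *In a $\theta$-balanced system with $\delta>0$, Relay with any tour satisfies*
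$$\max\{E[T],E[T^w]\}\le16B+\frac2{\theta\delta}+\frac{10}{\theta^2\varepsilon}\sum_i\frac{s_i}k .$$

*Proof.* We bound the capacity lost in a round, show that each class receives its capacity on schedule, and then bound the queues.

*Lost capacity.* Let $f_n=\sum_if_{i,n}\le F$. Let $U_n$ be the duration of tour $n$, pauses excluded, minus $f_n$. By memorylessness, the $U_n$ are i.i.d., and $U_n$ is independent of the arrivals and of the slot history before round $n$.

A wait outlasts time $t$ with probability at most $ke^{-t}$. So its expected excess over $\ln(Kk)$ is at most $1/K$, and the tour's expected excess over $F$ is at most 1. Hence
$$EU_n\le w+1\le\varepsilon B/4 .$$
During the tour, $U_n$ accrues at a rate $\chi(t)\in[0,1]$, and the expected remaining duration is always at most $KH_k\le2F$. Writing $U_n^2=2\int\chi(t)\int_t^\infty\chi(t')\,dt'\,dt$, we get
$$EU_n^2\le4F\,EU_n\le\varepsilon B^2 .$$

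*Credited capacity.* Call the pauses and the first $F$ time units of each tour *credited*. Let $C_i(t)$ be the integral of $s_iv_i/k$ over credited times up to $t$. Put $\tau_n=\sum_{q\le n}(B+U_q)$.

The pauses of round $n$ last $B-f_{n-1}$ in total. So round $n$ ends at time $\tau_n+f_n$, with $C_i=n\alpha_iB+f_{i,n}$. Since $F\le\alpha_iB$, the time $\tau_n$ lies within round $n$, and
$$(n-1)\alpha_iB\le C_i(\tau_n)\le(n+1)\alpha_iB. \tag{4}$$

Fix $i$. Let $A_n$ count the class-$i$ arrivals in $(\tau_{n-1},\tau_n]$. These counts are i.i.d., with
$$EA_n\le\lambda_iB(1+\varepsilon/4),\qquad \operatorname{Var}A_n\le2\lambda_iB+\varepsilon\lambda_i^2B^2 .$$
Let $Y_n$ count the credited class-$i$ rings that occur while $C_i\in((n-1)\alpha_iB,n\alpha_iB]$. Credited rings have compensator $(k\mu_i/s_i)C_i$, so the $Y_n$ are i.i.d. Poisson with mean $\lambda_iB/\rho$.

*Queue lengths.* Take $t\in(\tau_{n-1},\tau_n]$ with $n_i(t)>k/s_i$. Suppose that $n_i$ last rose above $k/s_i$ during $(\tau_{l-1},\tau_l]$. Since then, every class-$i$ ring has been a departure. By (4), almost surely,
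$$n_i(t)\le\frac k{s_i}+\sum_{q=l}^nA_q-\sum_{q=l+2}^{n-2}Y_q .$$
Let $a=\lambda_iB(1+\varepsilon/2)$. For every $t\in(\tau_{n-1},\tau_n]$, we obtain
$$n_i(t)\le k/s_i+A_n+3a+Z_n+Z_n',$$
where, with empty sums allowed,
$$Z_n=\max_l\sum_{q=l}^{n-1}(A_q-a),\qquad Z_n'=\max_l\sum_{q=l}^{n-2}(a-Y_q).$$

We have $a-EA_q\ge\varepsilon\lambda_iB/4$ and $EY_q-a\ge\varepsilon EY_q/2$. Kingman's bound gives
$$EZ_n\le4/\varepsilon+2\lambda_iB,\qquad EZ_n'\le1/\varepsilon .$$
Both maxima are determined by the arrivals and the slot history before round $n$, so they are independent of $U_n$. Moreover, $E(B+U_n)\le2B$ and
$$E[(B+U_n)A_n]=\lambda_iE(B+U_n)^2\le3\lambda_iB^2 .$$
Therefore
$$E\int_{\tau_{n-1}}^{\tau_n}n_i\le B\big(2k/s_i+10/\varepsilon+16\lambda_iB\big).$$

The first $\lceil t/B\rceil$ of these intervals cover $[0,t]$. Also $k/(s_i\lambda_i)=1/(\rho\alpha_i\mu_i)\le1/(\theta\delta)$. Thus
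$$E[T_i]\le16B+\frac2{\theta\delta}+\frac{10}{\varepsilon\lambda_i}.$$
To average over classes, note that $\sum_i\alpha_i/\lambda_i\le\theta^{-1}\sum_is_i/k$, and that $m/\lambda\le\theta^{-2}$ by (1) and $m\le k$. ∎

### 5.3 The Waste of a Tour

The general tour is efficient because it has few checkpoints. The reason is that integer combinations of a few numbers, with small coefficients, occupy only a few scales. A related principle underlies the decomposition of Frank and Tardos [15].

**Lemma 4.** *In the notation of Section 4.4, $r\le i-1$. If all needs divide $k$, then $r=1$.*

*Proof.* A positive gap in $G_i$ is the inner product of $(s_1,\dots,s_{i-1})$ with an integer vector $(1,-a_2,\dots,-a_{i-1})$. This vector has $\ell^1$-norm at most $1+N\le2N$.

Suppose that $r\ge i$. The vectors for $\gamma_1,\dots,\gamma_i$ are then linearly dependent. By Cramer's rule and Hadamard's inequality, they satisfy a nontrivial integer relation with coefficients of size at most $(2N)^{i-1}$. The gaps satisfy the same relation. If $l$ indexes its first nonzero coefficient, then
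$$\gamma_l\le(2N)^{i-1}\sum_{l<l'\le i}\gamma_{l'}<(2N)^{i-1}\,i\,\gamma_l/R=\gamma_l ,$$
a contradiction.

If each $k/s_j$ is an integer, every positive gap in $G_i$ is at least $k/\prod_{2\le j<i}(k/s_j)\ge k/R$. Hence $\gamma_2=0$. ∎

**Lemma 5.** *The waits of one call to Flush, excluding those of its recursive calls, have conditional expected waste at most $3D+2+4m^2$.*

*Proof.* $\mathrm{Flush}(1)$ wastes nothing, so let $i\ge2$. During the call, $X_i$ is nonincreasing, and each slot it counts survives a further time $t$ with probability at most $e^{-t}$. By Markov's inequality, the expected time that $X_i$ spends in any window $(\gamma/R,\gamma]$ is at most
$$\int_0^\infty\min\{1,Re^{-t}\}\,dt=1+\ln R\le2mN .$$

In step 1, $X_i$ lies in $(k/R,k]$ and $I<s_{i-1}$. In wait $l$ of step 2, $I\le d_l<2s_{i-1}$ by (3). The part of that wait with $X_i\le\gamma_{l+1}$ lies in the window $(\gamma_{l+1}/R,\gamma_{l+1}]$, and is empty if $l=r$. So step 1 and these parts involve at most $r$ windows, with $I/k\le2/N$. Their expected waste is at most $4mr\le4m^2$.

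In the rest of wait $l$, we have $\gamma_{l+1}<X_i\le d_l$ and $s_i\le X_i<s_{i-1}$. By (3), $d_l=g(X_i)$. Since $X_{i+1}<s_i$,
$$I\le g(X_i)\le g\big((v_i+1)s_i\big).$$
The expected time spent with $v_i=v$ is at most $1/v$. The remaining expected waste is thus at most
$$\frac1k\sum_{v=1}^{\lfloor k/s_i\rfloor}\frac{g((v+1)s_i)}v .$$
The last two terms contribute at most 2. For every other $v$, monotonicity of $g$ gives
$$\frac{g((v+1)s_i)}v\le3\sum_{x=(v+1)s_i}^{(v+2)s_i-1}\frac{g(x)}x .$$
These ranges are disjoint subsets of $[1,k]$, so the other terms contribute at most $3D$. ∎

*Proof of Theorem 3.* By Lemma 4, $\mathrm{Flush}(i)$ has at most $i$ waits of its own and makes at most $i$ direct calls. By induction, it involves at most $2\,i!-1$ calls in all. The general tour therefore admits $K=2m^2\,m!$, and Lemma 5 gives
$$w\le2m\cdot m!\,(3D+2+4m^2).$$
Since $D\ge1$, Lemma 3 proves the first bound.

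In the nested tour, the wait that closes class $i$ has mean length at most $H_{k/s_i}$ and has $I<s_{i-1}$. Hence
$$w\le\sum_{i=2}^m\frac{s_{i-1}}k\ln\frac{s_{i-1}}{s_i}+\sum_{i=2}^m\frac{s_{i-1}}k\Big(1+\ln\frac k{s_{i-1}}\Big).$$
The first sum is at most $D$, because $g(x)=s_{i-1}$ for $s_i\le x<s_{i-1}$. The second is at most $\sum_{j\ge0}2^{-j}(1+j\ln2)<4$, because $k/s_{i-1}\ge2^{i-2}$. Finally, $F\le2m\ln k$ and $\sum_is_i/k\le2$. Lemma 3 proves the second bound. ∎

### 5.4 The Smallest Drain Index

We now prove Theorem 4. In this section, let $M=\binom m2$ for part (a) and $M=m-1$ for part (b). The case $m=2$ is immediate from $D=H_k$, so let $m\ge3$.

*Lower bounds.* For each $i\ge2$, replace each of $\gamma_1,\dots,\gamma_{r+1}$ by the nearest point of $[s_i,s_{i-1}]$. This gives a nonincreasing sequence from $s_{i-1}$ to $s_i$ with $r$ steps. By Lemma 4, joining these sequences gives one from $k$ to 1 with at most $M$ steps.

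Consider a step from $z$ to $z'<z$, arising from $\gamma_l$ and $\gamma_{l+1}$. Then $\gamma_{l+1}\le z'<z\le\gamma_l$. For $z'<x<z$, the gap $g(x)\in G_i$ exceeds $\gamma_{l+1}$, so it is at least $\gamma_l/R\ge z/R$. Therefore
$$D\ge\frac z{Rk}\sum_{z'<x<z}\frac1x\ge\frac z{Rk}\ln\frac z{2z'} .$$
Write $p=k/z$ and $p'=k/z'$. Since $z\le s_{i-1}$, we have $R\le m(2p)^{m-1}$, and so
$$\ln p'\le\ln(2p)+DRp\le m2^mDp^m .$$

Define $V(p)=m^22^{m+1}Dp^m$. The last inequality gives
$$V(p')\le V(p)\,e^{V(p)/2}\le e^{V(p)} .$$
After at most $M$ steps we reach $V(k)\ge k$. Hence $V(1)\ge\ln^{(M)}k$, that is,
$$D\ge\frac{\ln^{(M)}k}{m^22^{m+1}} .$$

*A sufficient condition for the upper bounds.* Let $L_q=\ln^{(M-q)}k$ for $1\le q\le M$, so that $L_{q+1}=e^{L_q}$ and $L_M=k$. Suppose that there are integers $y_1,\dots,y_{M-1}$ with
$$\frac k{3L_q}\le y_q\le\frac{2k}{L_q},\qquad g(y_q)\le2y_q. \tag{5}$$
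Split the sum defining $D$ at these points. By monotonicity of $g$,
$$D\le\ln(3L_1)+\sum_{q=1}^{M-1}\frac4{L_q}\big(1+\ln(3L_{q+1})\big)=\ln^{(M)}k+O(M).$$

*Construction for (b).* For $q<M$, let $s_{q+1}$ be the power of two in $(k/(2L_q),k/L_q]$. By (2), the points $y_q=s_{q+1}-1$ satisfy (5) for large $k$.

*Construction for (a).* List the pairs $(j,l)$ with $2\le j\le m-1$ and $0\le l<j$ in lexicographic order. There are $\sum_{j=2}^{m-1}j=M-1$ of them. If $(j,l)$ is the $q$th pair, set $x_{j,l}=\lceil k/L_q\rceil$. Each of these numbers is negligible compared with the previous one, and all are at least $k/\ln k$. We will arrange that
$$s_j\sim x_{j,0},\qquad k\bmod s_j\sim x_{j,1},\qquad (k-s_l)\bmod s_j\sim x_{j,l}\quad(2\le l<j). \tag{6}$$

Choose $s_{m-1},\dots,s_2$ in that order. To choose $s_l$, put $N_l=\lfloor k/x_{l,0}\rfloor$ and start from
$$s=\lfloor(k-x_{l,1})/N_l\rfloor .$$
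For $j=l+1,\dots,m-1$ in turn, decrease $s$ by less than $s_j$ so that $k-s\equiv x_{j,l}\pmod{s_j}$. The final value is $s_l$.

We verify (6) by downward induction on $l$. The decreases after stage $j$ total at most $\sum_{j<j'<m}s_{j'}=o(x_{j,l})$. Since $x_{j,l}=o(s_j)$, the third relation follows. Next,
$$0\le k-N_ls_l-x_{l,1}\le N_l\Big(1+\sum_{l<j<m}s_j\Big)=o(x_{l,1}).$$
To justify the last step, let $(l,1)$ be the $q$th pair. Then $N_l\le L_q\le\ln k$, and the sum, if nonempty, is $O(ke^{-L_q})$. The display and $N_l\to\infty$ give the first two relations for $s_l$.

Finally, assign the point $s_j-1$ to the pair $(j,0)$, and assign the remainders in (6) to the other pairs. Each remainder $y$ is the gap of a packing whose jobs need more than $y$ servers, so $g(y)=y$. Together with (2), this establishes (5) for large $k$. ∎

## 6. Conclusion

In a balanced system, a drain must last on the order of $\ln k$ job durations, but it need not waste that much capacity. For a fixed number of classes with constant shares and enough light load, the optimal mean response time is $\Theta(\ln k+D/(1-\rho))$. The length of a drain contributes the first term and its waste contributes the second. Fill-or-freeze policies pay at least the order of the length in both. Needs that do not divide $k$ are an obstacle to Static Quickswap, yet they can make draining cheaper than any equally large set of divisors.

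Our results identify orders of growth and do not predict performance at a particular cluster size. Relay requires the arrival and service rates, and its constant for general needs grows factorially in $m$. Whether that dependence can be removed, as it can in heavy traffic for nested needs, remains open. So does the case of non-exponential durations.

## Appendix A. Proof of Theorem 2

If $\pi$ is fill-or-freeze, so is $\pi_t$. Consider one descent under $\pi_t$, condition on the history at its beginning, and let $W$ be its expected waste. By Lemma 1, it suffices to show that $W\ge c\ln k$. By Lemma 2, we may assume that $k$ is large in terms of $\theta$. Put $\ell=\lfloor\sqrt k\rfloor$, so that $2\ell<\beta k$.

Let $\sigma_0$ be the first time in the descent at which a heavy job is waiting. Let $\mathcal E$ be the event that this time exists and $u_m(\sigma_0)>2\ell$. By (1), a heavy job arrives within time $2/\theta^2$ with probability at least $1-e^{-2}$. There are at least $\beta k$ initial light jobs, and each independently survives that long with probability at least $e^{-2/\theta^3}$. Hence $P(\mathcal E)\ge1/2$ for large $k$.

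On $\mathcal E$, let $\sigma_1\ge\sigma_0$ be the time at which the policy freezes, and let $\sigma_2$ be the first time after $\sigma_0$ with $u_m=\ell$. States are recorded after any starts made at the same instant.

*Early freeze.* If $\sigma_1\le\sigma_2$, the freeze begins with at least $\ell$ light jobs in service. Its expected length is at least $\theta H_\ell$, and the jobs in service use at most one unit of capacity in expectation. So
$$P(\mathcal E,\ \sigma_1\le\sigma_2)\le\frac W{\theta H_\ell-1}. \tag{7}$$

*Late freeze.* Whenever $u_m$ drops, some server is idle just before or just after. Indeed, if none was idle before, only a light job could take the single freed server. During filling, it follows that no light job is waiting at a drop. Thus $\sigma_2<\sigma_1$ implies $n_m(\sigma_2)=\ell$.

On $[\sigma_0,\sigma_1\wedge\sigma_2]$, consider
$$\Psi=2^{\ell-n_m}\,\mathbf 1\{u_m\le2\ell\}.$$
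It starts at 0, and it ends at 1 if $\sigma_2<\sigma_1$. While $u_m\le2\ell$, the drift of $2^{-n_m}$ is $2^{-n_m}(\mu_mu_m-\lambda_m/2)\le0$. Starting a job cannot increase $\Psi$. The only other increases occur when $u_m$ drops from $2\ell+1$ to $2\ell$, and each is at most $2^{-\ell}$. If $\Gamma$ counts these drops, with $\Gamma=0$ outside $\mathcal E$, then
$$P(\mathcal E,\ \sigma_2<\sigma_1)\le2^{-\ell}E\Gamma .$$

The expected time in the descent with $I>0$ is at most $kW$. Light jobs complete at rate at most $k/\theta$. So the expected number of drops preceded by an idle server is at most $k^2W/\theta$.

After any other counted drop, one server stays idle until the next arrival or completion, whether the policy is filling or frozen. By (1), this takes expected time at least $\theta/(2k)$. These intervals are disjoint and lie in the descent, so the expected number of such drops is at most $2k^2W/\theta$. Hence
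$$P(\mathcal E,\ \sigma_2<\sigma_1)\le3k^22^{-\ell}W/\theta. \tag{8}$$

Adding (7) and (8) gives
$$\frac12\le W\Big(\frac1{\theta H_\ell-1}+\frac{3k^22^{-\ell}}\theta\Big).$$
Since $H_\ell\ge\frac12\ln k$ and $k^22^{-\ell}=o(1/\ln k)$, we conclude that $W\ge c\ln k$. ∎
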